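\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,bm}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newcommand{\trans}{^{\scriptscriptstyle\mathsf T}}
\newcommand{\bb}{\bm{\beta}}
\newcommand{\bg}{\bm{\gamma}}
\newcommand{\bx}{\bm{\xi}}
\newcommand{\be}{\bm{\eta}}
\newcommand{\bl}{\bm{\lambda}}
\newcommand{\cov}{\operatorname{Cov}}
\newtheorem{theorem}{Theorem}[section]

\begin{document}

\begin{center}
{\Large\bf A One-Sample Proof of Asymptotic Normality for\\[2mm]
Semi-supervised Estimation with Doubly Censored EHR Data}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
In electronic health record (EHR) studies, a risk estimate based on a few reviewed charts can be sharpened with surrogate outcomes recorded for the whole cohort. \citet{zhou2026} do this for doubly censored event times. Their main theorem states that the supervised estimator and a surrogate-based correction are jointly asymptotically normal. Their proof regroups two overlapping sums into independent labeled and unlabeled parts and combines the limits of the two parts. This note proves the same theorem, under the same assumptions, from one central limit theorem for the labeled sample. The full-cohort estimator enters only through its rate of convergence, so the regrouping, the second limit theorem and the covariance calculation all disappear. A separate short argument shows that the theorem, including its finite-sampling factors, stays true when the assumption of a vanishing labeled fraction is dropped.
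\end{abstract}

\section{Introduction}

Electronic health records (EHRs) cover large populations, but they rarely give the exact time at which a disease began. Onset may fall before the first visit or after the last one, so it is doubly censored. Even this censored outcome usually has to be read from the chart by an expert, which is affordable for only a small labeled sample. Surrogates, such as the date of the first diagnostic code, are available for everyone but are inaccurate.

One way to use both kinds of data goes back to \citet{chen2000}. A working model for the surrogate is fitted to the labeled sample and again to the full cohort, and the difference between the fits is used to correct the supervised estimator. \citet{chen2002} carried the idea to Cox regression. \citet[Theorem~1]{yang2020} obtained the joint normal limit for asymptotically linear estimators of a scalar causal effect, with the covariance formulas that appear below. \citet{gronsbell2024} treated Z-estimators under random labeling, and \citet[Theorem~2.1]{zou2026} treated general asymptotically linear estimators of a scalar. These three papers allow the labeled fraction to have a positive limit, in which case the error of the full-cohort fit contributes to the limiting law. \citet{zhou2026} applied the construction to transformation models under double censoring. Their Theorem~3.1 is the subject of this note.

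Zhou et al.\ assume that the labeled fraction $\rho$ tends to zero, but their proof makes no use of this and follows the error of the full-cohort fit term by term. On the scale of the labeled sample, that error is only $O_p(\sqrt\rho)$. Discarding it at the outset leaves an ordinary one-sample problem. Treating a quantity estimated from a much larger sample as known is a familiar device in semi-supervised inference \citep{chakrabortty2018,zhang2019}. The observation made here is that this device alone gives the whole theorem.

Section~2 fixes the setting. Section~3 states the theorem, an extension to arbitrary $\rho$ and two consequences. Section~4 compares the proofs, which are written out in the Appendix.

\section{Model and Estimation}

\subsection{Notation}

The setting is that of \citet[Section~2]{zhou2026}. Subjects $i=1,2,\ldots$ are independent and identically distributed (i.i.d.). Each has an event time $T_i$, covariates $\mathbf Z_i\in\mathbb R^p$ and surrogate times $\mathbf T_i^*$, together with an observation window $[L_i,U_i]$ independent of these. The label consists of $X_i=\max\{L_i,\min(T_i,U_i)\}$ and a code $\delta_i$ for exact observation, right censoring or left censoring. Censoring the surrogates in the same way gives $(\mathbf X_i^*,\bm\delta_i^*)$. The record
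\[
O_i=(\mathbf X_i^*,\bm\delta_i^*,\mathbf Z_i,L_i,U_i)
\]
is available for $i\le n+N$, and the label only for $i\le n$. Limits are taken as $n\to\infty$, with $N=N(n)\ge1$. Section~2.1 of Zhou et al.\ makes the standing assumption
\begin{equation}\label{rho}
\rho=\frac{n}{n+N}\longrightarrow0 .
\end{equation}
The target is the coefficient $\bb_0$ in the transformation model $h(T)=-\bb_0\trans\mathbf Z+\varepsilon$, where the increasing function $h$ is unknown and the error has a known law and is independent of $\mathbf Z$.

\subsection{Supervised estimation based on labeled data}

Let $\hat\bb_{SL}$ be the nonparametric maximum likelihood estimator of \citet{li2018}, computed from the labeled subjects. The theorem is formulated in terms of its influence function $\bx_i$. By definition, this is a mean-zero, square-integrable function of $(X_i,\delta_i,O_i)$ for which
\begin{equation}\label{xi}
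\sqrt n(\hat\bb_{SL}-\bb_0)=\frac1{\sqrt n}\sum_{i=1}^n\bx_i+o_p(1).
\end{equation}
Thus (\ref{xi}) is a premise of the theorem, as it is in the results of Yang and Ding and of Zou et al. No formula for $\bx_i$ will be needed.

\subsection{Semi-supervised estimation using both labeled and unlabeled data}

Choose a working model for the surrogates, with a regression parameter $\bg\in\mathbb R^d$. Write $\hat\bg^{(k)}$ for its estimate from $O_1,\ldots,O_k$. The labeled-sample fit is $\hat\bg=\hat\bg^{(n)}$ and the full-cohort fit is $\bar\bg=\hat\bg^{(n+N)}$. A $p\times d$ matrix of weights $\hat\bl$ defines the augmented estimator
\[
\hat\bb_{AUG}=\hat\bb_{SL}-\hat\bl(\hat\bg-\bar\bg).
\]
The semi-supervised (SSL) estimator uses an estimate of the optimal weights. The combined SSL estimator is the case in which $\bg$ stacks the parameters of two working models. All of these estimators are governed by the vector
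\[
\mathbf Y_n=\sqrt n\begin{pmatrix}\hat\bb_{SL}-\bb_0\\ \hat\bg-\bar\bg\end{pmatrix}.
\]

\section{Asymptotic properties}

The working model may be misspecified. The one requirement on it is Condition (C1) of Zhou et al.
\begin{enumerate}
\item[(C1)] For some $\bg^*$ and some mean-zero, square-integrable $\be_i=\be(O_i)$,
\[
\sqrt k(\hat\bg^{(k)}-\bg^*)=\frac1{\sqrt k}\sum_{i=1}^k\be_i+o_p(1)\qquad(k\to\infty).
\]
\end{enumerate}
Put
\[
\Gamma_\rho=\begin{pmatrix}\Sigma&\Omega\\ \Omega\trans&\Sigma_{\gamma}\end{pmatrix},\qquad
\Sigma=\cov(\bx_i),\quad
\Omega=(1-\rho)\cov(\bx_i,\be_i),\quad
\Sigma_{\gamma}=(1-\rho)\cov(\be_i).
\]
In particular, $\Gamma_0$ is the covariance matrix of the i.i.d.\ vectors $\mathbf W_i=(\bx_i\trans,\be_i\trans)\trans$. It may be singular.

Since $\rho$ varies with $n$, we write $\mathbf Y_n\Rightarrow\mathcal N(0,\Gamma_\rho)$ to mean that $\mathbf Y_n$ converges in distribution to $\mathcal N(0,\Gamma_{\rho_0})$ along every subsequence on which $\rho$ has a limit $\rho_0$. By compactness of $[0,1]$, this is equivalent to
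\[
Ef(\mathbf Y_n)-\int f\,\mathrm d\mathcal N(0,\Gamma_\rho)\to0
\quad\text{for every bounded continuous }f.
\]
It therefore makes no difference whether $\rho$ in the covariance is read as the sample fraction or as its limit.

\begin{theorem}[Zhou et al., 2026, Theorem 3.1]\label{main}
In the setting of Section~2, Condition (C1) implies $\mathbf Y_n\Rightarrow\mathcal N(0,\Gamma_\rho)$.
\end{theorem}

The factors $1-\rho$ matter when the labeled fraction is not small, as in the simulations of Zhou et al., where $N=5n$. Such designs lie outside assumption (\ref{rho}), and the next result covers them. For a scalar target and convergent $\rho$, it corresponds to Theorem~1 of \citet{yang2020}.

\begin{theorem}\label{general}
Theorem~\ref{main} holds without assumption (\ref{rho}), for every sequence $N=N(n)$.
\end{theorem}

The first corollary below is a by-product of the proof of Theorem~\ref{main}. The second recovers the known efficiency properties of the construction \citep{chen2000,yang2020,zhou2026}. Covariance matrices are compared in the positive semidefinite order.

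\bigskip
\noindent{\bf Corollary 1}~ In Theorem~\ref{main}, $\bar\bg$ may be replaced by any statistic equal to $\bg^*+o_p(n^{-1/2})$. That statistic need not be asymptotically linear, and it may depend on the labeled data in any way.

\bigskip
\noindent{\bf Corollary 2}~ Under the assumptions of either theorem, let $\hat\bl$ converge in probability to a constant matrix $\bl$. Then
\[
\sqrt n(\hat\bb_{AUG}-\bb_0)\Rightarrow\mathcal N\{0,V(\bl)\},\qquad
V(\bl)=\rho\,\Sigma+(1-\rho)\cov(\bx_i-\bl\be_i).
\]
If $\cov(\be_i)$ is nonsingular, $V(\bl)$ is smallest at $\bl^*=\Omega\Sigma_\gamma^{-1}$, where it equals $\Sigma-\Omega\Sigma_\gamma^{-1}\Omega\trans$. This minimum is at most $\Sigma$. For the combined estimator, it is also at most the minimum for either working model alone.

\bigskip
Appendix~A treats Theorem~\ref{main} and Corollary~1, and Appendix~B treats the other two statements.

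\section{Discussion}

The proof of Zhou et al.\ has four steps. It expands $\bar\bg$ as a sum over the cohort, and then regroups $\hat\bg-\bar\bg$ into a labeled sum and an unlabeled sum. It next obtains normal limits for the two parts and joins them by independence. Finally, their covariances must be added, using $(1-\rho)^2+\rho(1-\rho)=1-\rho$. Of all this, Appendix~A keeps only the central limit theorem for the labeled sample, whose covariance is already the required one.

The earlier proof is itself short, so the saving is in ingredients more than in lines. That proof also works when $\rho$ has a positive limit, whereas Appendix~A relies on assumption (\ref{rho}). Appendix~B covers this wider range with a single weighted sum, at about the length of the earlier proof written out in full.

Using less information about $\bar\bg$ has a practical benefit, because the full-cohort fit is the expensive one. By Corollary~1, an iterative algorithm for $\bar\bg$ may stop at numerical error $o_p(n^{-1/2})$, although preserving the expansion in (C1) would require error $o_p\{(n+N)^{-1/2}\}$. The fit may also be restricted to a random subcohort whose size grows faster than $n$.

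This note concerns the theorem and not the verification of its premises. Establishing (\ref{xi}) and (C1) for particular estimators, or the consistency of particular weights, calls for model-specific regularity conditions and is not attempted here.

\section*{Appendix}

\subsection*{Appendix A}

Three textbook facts are used \citep[Chapter~2]{vdv1998}. A sum of $n$ i.i.d.\ mean-zero vectors with finite covariance $\Gamma$, divided by $\sqrt n$, converges in distribution to $\mathcal N(0,\Gamma)$. A sequence that converges in distribution is $O_p(1)$. Adding an $o_p(1)$ term does not change a limit in distribution.

\bigskip
\noindent{\bf Proof of Theorem~\ref{main}.}
By (\ref{xi}), (C1) and the central limit theorem,
\begin{equation}\label{onesample}
\sqrt n\begin{pmatrix}\hat\bb_{SL}-\bb_0\\ \hat\bg-\bg^*\end{pmatrix}
=\frac1{\sqrt n}\sum_{i=1}^n\mathbf W_i+o_p(1)\Rightarrow\mathcal N(0,\Gamma_0).
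\end{equation}
The second row shows that $\hat\bg^{(k)}-\bg^*=O_p(k^{-1/2})$, and taking $k=n+N$ gives
\[
\sqrt n(\bar\bg-\bg^*)=O_p(\sqrt\rho)=o_p(1).
\]
Hence $\bar\bg$ may replace $\bg^*$ in (\ref{onesample}), which is the assertion because $\rho\to0$. \hfill$\square$

\bigskip
\noindent{\bf Proof of Corollary 1.}
The replacement in the last step requires only $\sqrt n(\bar\bg-\bg^*)=o_p(1)$. \hfill$\square$

\subsection*{Appendix B}

The next proof is the classical characteristic-function argument for a weighted i.i.d.\ sum; compare the central limit theorem for such sums in \citet{hajek1967}. Its weights are those of augmented inverse probability weighting \citep{robins1994}, which \citet{gronsbell2024} and \citet{zou2026} use with random labeling indicators.

\bigskip
\noindent{\bf Proof of Theorem~\ref{general}.}
Let $R_i=I(i\le n)$, and let all sums run over $i\le n+N$. Fix $\mathbf v=(\mathbf s\trans,\mathbf t\trans)\trans\in\mathbb R^{p+d}$. By (\ref{xi}), and by (C1) at $k=n$ and $k=n+N$,
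\[
\mathbf v\trans\mathbf Y_n=\sum\mathbf u_i\trans\mathbf W_i+o_p(1),\qquad
\mathbf u_i=\frac1{\sqrt n}\begin{pmatrix}R_i\,\mathbf s\\ (R_i-\rho)\,\mathbf t\end{pmatrix}.
\]
The unobserved $\bx_i$, $i>n$, receive weight zero. Since $\rho$ is the average of the $R_i$,
\[
\sum(R_i-\rho)^2=\sum R_i(R_i-\rho)=n(1-\rho).
\]
Together with $\sum R_i^2=n$, this gives
\[
\sum\mathbf u_i\trans\Gamma_0\mathbf u_i=\mathbf v\trans\Gamma_\rho\mathbf v,\qquad
\sum\|\mathbf u_i\|^2\le\|\mathbf v\|^2 .
\]
Because $\mathbf W_i$ has mean zero and covariance $\Gamma_0$, its characteristic function at $\mathbf u$ is $\exp\{-\tfrac12\mathbf u\trans\Gamma_0\mathbf u+o(\|\mathbf u\|^2)\}$ as $\mathbf u\to0$. As $\max_i\|\mathbf u_i\|\le\|\mathbf v\|/\sqrt n$, the remainders at the points $\mathbf u_i$ add up to $o(1)\sum\|\mathbf u_i\|^2=o(1)$. Multiplying over the independent subjects yields
\[
E\exp(\mathrm i\,\mathbf v\trans\mathbf Y_n)=\exp\bigl(-\tfrac12\mathbf v\trans\Gamma_\rho\mathbf v\bigr)+o(1).
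\]
Along any subsequence with $\rho\to\rho_0$, the characteristic function of $\mathbf Y_n$ therefore tends pointwise to that of $\mathcal N(0,\Gamma_{\rho_0})$. By L\'evy's continuity theorem, this is convergence in distribution. \hfill$\square$

\bigskip
\noindent{\bf Proof of Corollary 2.}
Since $\mathbf Y_n=O_p(1)$, we have $\sqrt n(\hat\bb_{AUG}-\bb_0)=(I_p,-\bl)\mathbf Y_n+o_p(1)$. The formula for $V(\bl)$ follows from $\Gamma_\rho=\rho\operatorname{diag}(\Sigma,0)+(1-\rho)\Gamma_0$.

The matrix $\bl^*$ equals $\cov(\bx_i,\be_i)\cov(\be_i)^{-1}$, so $\bx_i-\bl^*\be_i$ is uncorrelated with $\be_i$. Consequently,
\[
V(\bl)=V(\bl^*)+(\bl-\bl^*)\Sigma_\gamma(\bl-\bl^*)\trans .
\]
This proves that $\bl^*$ is optimal, and $\bl=0$ gives $V(\bl^*)=\Sigma-\Omega\Sigma_\gamma^{-1}\Omega\trans$. For the combined estimator, the optimal single-model weights, padded with zeros, are among the competing choices of $\bl$. \hfill$\square$

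\end{document}
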